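\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}{\operatorname{avg}}
\allowdisplaybreaks

\begin{document}

\title{\bf On the missing mass of a mixture:\\ optimal rates and a threshold in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the type of each of $n$ sampled individuals is a point of $\R^d$ seen only through additive noise of known law, as in a location mixture. Can the missing mass, and the number of types in the sample, still be estimated in relative error? No ties are visible, so the Good--Turing estimator is of no use. We study the question for Gaussian noise and for a class of ordinary smooth noises of order $\beta$. We first show that regular variation of the masses, which suffices without noise, no longer permits consistent estimation. We then find the optimal rates, in probability under the prior, for Pitman--Yor and related priors with uniform base measure on a cube. On the logarithmic scale the rate is $N_n^{-1/2}$ if the discount $\alpha\in(0,1)$ is known, and $N_n^{-1/2}\log n$ if it has a prior density. Here $N_n=(\log n/\log\log n)^d$ for Gaussian noise and $N_n=n^{\alpha/(2-\alpha+2\alpha\beta/d)}$ for ordinary smooth noise. Thus, in such a Gaussian mixture with unknown discount, the missing mass and the number of clusters can be estimated consistently if and only if $d\ge3$. We prove the same threshold for a centred isotropic Gaussian base measure whose variance is also unknown. The lower bounds rest on a coupling under which two stable random measures with different parameters share a growing number of moments exactly.
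\end{abstract}

\section{Introduction}

Can one estimate the chance of meeting a new type without being able to tell whether two individuals are of the same type? Let $P=\sum_{j\ge1}p_j\delta_{\theta_j}$ be a distribution on $\R^d$ with infinitely many atoms, and let $\mathbf X_n=(X_1,\dots,X_n)$ be an independent sample from $P$. The missing mass and the number of sampled types are
\[
M_n=\sum_{j\ge1}p_j\mathbf 1(\theta_j\notin\mathbf X_n),\qquad K_n=\sum_{j\ge1}\mathbf 1(\theta_j\in\mathbf X_n).
\]
If $\mathbf X_n$ is observed, then $K_n$ is known and $M_n$ is classically estimated by the proportion of singletons (Good \cite{Good}). No estimator of $M_n$ is consistent in relative error for every $P$ (Mossel and Ohannessian \cite{MO}), but the Good--Turing estimator is consistent when the masses are regularly varying with index $\alpha\in(0,1)$ (Ohannessian and Dahleh \cite{OD}, Ben-Hamou et al.\ \cite{BBO}). Ayed, Battiston, Camerlenghi and Favaro \cite{ABCF} brought Bayesian nonparametric priors to this problem. By averaging over the normalized stable process they showed that $n^{-\alpha/2}$ is the best rate for power laws, and they observed that Good--Turing attains it without knowledge of $\alpha$. Favaro and Naulet \cite{FN23} obtained a minimax version under a second order condition. Estimation of $\alpha$ itself is studied in Favaro and Naulet \cite{FN21} and Franssen and van der Vaart \cite{FV}.

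These results use the ties in $\mathbf X_n$. A principal use of the same priors, however, is as mixing distributions. One then observes only $\mathbf Y_n=(Y_1,\dots,Y_n)$, where
\begin{equation}\label{model}
Y_i=X_i+\varepsilon_i
\end{equation}
and the $\varepsilon_i$ are independent errors with density $\varphi$. Now $K_n$ is the number of clusters in the data, $M_n$ is the probability that the next observation opens a new cluster, and both are latent. The behaviour of the posterior of $K_n$ has been studied in depth for data from a finite mixture; see Miller and Harrison \cite{MH}, Ascolani et al.\ \cite{ALRZ}, Alamichel et al.\ \cite{ABAK} and Ascolani \cite{Asc}. The case of infinitely many true components is raised as an open problem by Yang et al.\ \cite{YXHJ}. Convergence rates for the mixing distribution in Wasserstein distance (Nguyen \cite{Ngu}, Bariletto et al.\ \cite{BLRH}) do not settle it, because $K_n$ and $M_n$ are governed by atoms of mass about $1/n$, far below what can be resolved. We know of no earlier optimal rates for these two quantities in model \eqref{model}.

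We show that noise changes the conclusions of \cite{ABCF} in three ways, for Gaussian errors and for a class of ordinary smooth errors. First, regular variation no longer suffices for consistency. Second, under Pitman--Yor and related priors with uniform base measure, the optimal rate is set by the number $N_n$ of atoms that stand out from the noise, and ignorance of $\alpha$ costs exactly a factor $\log n$. Third, for Gaussian errors and unknown $\alpha$, that factor produces a threshold: $M_n$ and $K_n$ can be estimated consistently if and only if $d\ge3$. So in one or two dimensions the posterior of the number of clusters fails to concentrate in relative terms even when the data are generated from the prior itself. The threshold also holds for a centred isotropic Gaussian base measure with unknown variance.

From \cite{ABCF} we take the idea of proving lower bounds by averaging over a stable process. Their argument uses the Beta posterior of $M_n$, which is not available in a mixture. We replace it by a coupling of two stable random measures, with different indices or intensities, whose moments agree up to a growing degree. Moment matching is a standard route to lower bounds for Gaussian mixtures (see Wu and Yang \cite{WY}). The difficulty here is that both measures are random and each must keep its prescribed law.

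Section \ref{main} states the results and Section \ref{disc} discusses their scope. Section \ref{proofs} contains the proofs, except for three lemmas placed in Appendix \ref{app}. We use the following notation:
\begin{itemize}
\item $Q=[0,1]^d$, $\rho(f)=\int f\,d\rho$, and $|\rho|$ is the variation of a signed measure $\rho$;
\item $\mathcal F$ is the Fourier transform and $d_{TV}$ is total variation distance;
\item $\vec\nu(x)=\#\{j:p_j\ge x\}$ for $x>0$;
\item $C$ is a positive constant that may change from line to line and may depend on $d$, $\varphi$ and fixed parameters such as $\alpha$, and $f\asymp g$ means $g/C\le f\le Cg$;
\item $\PP$ is the joint law of all random objects, including $P$ when $P$ is random;
\item $[x]_2$ is the largest integer power of two not exceeding $x$.
\end{itemize}

\section{Main results}\label{main}

The error density $\varphi$ is known, and throughout the paper it satisfies one of two conditions.
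\begin{itemize}
\item[(G)] $\varphi$ is the $\mathcal N(0,\sigma^2I_d)$ density.
\item[(OS)] $\varphi$ is bounded, continuous and strictly positive, $|\mathcal F\varphi(\omega)|\asymp(1+|\omega|)^{-\beta}$, and outside some ball $\varphi$ has continuous partial derivatives up to order $\lceil\beta\rceil$ that are bounded in absolute value by $C\varphi$.
\end{itemize}
Under (OS) we have $\beta>d/2$, because $\varphi\in L^2$. Examples are the densities with characteristic function $(1+|\omega|^2)^{-\beta/2}$, $\beta>d$, among them the Laplace density ($d=1$, $\beta=2$).

An estimator is a measurable function of $\mathbf Y_n$. We call $\hat M_n$ consistent at $P$ if $\hat M_n/M_n\to1$ in probability when sampling from $P$, and similarly for $K_n$. Errors are measured by $|\log(\hat M_n/M_n)|$. This is equivalent to the multiplicative loss $|\hat M_n/M_n-1|$ when either is small, and it remains informative when consistency fails.

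The masses are regularly varying with index $\alpha$ if $x^{\alpha}\vec\nu(x)$ varies slowly as $x\downarrow0$. The first result shows that this is not enough, even when $\alpha$ is known and the atoms are scattered at random.

\begin{theorem}\label{thmRV}
Assume {\rm(G)} or {\rm(OS)}, and let $\alpha\in(0,1)$. For every estimator $\hat M_n$ there are regularly varying masses with index $\alpha$ such that, if the atoms are independent and uniform on $Q$, then $\hat M_n/M_n$ does not tend to one in probability. In particular $\hat M_n$ is inconsistent at some $P$ having these masses.
\end{theorem}

Some link between the large masses and the small ones must therefore be assumed. The power law priors of Bayesian nonparametrics provide one.

\subsection{Optimal rates under stable-type priors}

Let $H$ be a diffuse probability measure, $\alpha\in(0,1)$ and $c>0$. Write $\mu\sim\St(\alpha,c,H)$ if $\mu=\sum_js_j\delta_{x_j}$, where $(s_j,x_j)$ are the points of a Poisson process with intensity $c\alpha s^{-1-\alpha}ds\,H(dx)$. With $T=\mu(\R^d)$, the law of $P=\mu/T$ does not depend on $c$. It is the normalized stable process $\SP(\alpha,H)$ of Kingman \cite{Kin}.

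A \emph{stable-type prior with known index} $\alpha$ is a law for $P$ that is absolutely continuous with respect to $\SP(\alpha,H)$. A \emph{stable-type prior with unknown index} is a law for $(\alpha,P)$ that is absolutely continuous with respect to $d\alpha\,\SP(\alpha,H)(dP)$. The first class contains the Pitman--Yor processes with discount $\alpha$ (Pitman and Yor \cite{PY}) and the normalized generalized gamma processes, since these arise by tilting the law of $T$. The second contains their mixtures over any prior density for $\alpha$ and any prior for the remaining parameter.

Let $\Theta_n$ be one of $\log M_n$, $\log K_n$ and $\alpha$. We call $r_n=r_n(\alpha)$ the \emph{optimal rate} for $\Theta_n$ under a prior $\Pi$ if some estimator satisfies $(\hat\Theta_n-\Theta_n)/r_n=\Op(1)$, while every estimator satisfies
\begin{equation}\label{lower}
\PP\big(|\hat\Theta_n-\Theta_n|\le\eta_nr_n\big)\to0\qquad\text{for every sequence }\eta_n\to0 .
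\end{equation}
By Fatou's lemma, \eqref{lower} implies that the same probability computed at a fixed $P$ has lower limit zero for $\Pi$-almost every $P$. Thus it also gives individual lower bounds of the kind considered in \cite{ABCF}. Define
\[
N_n=\Big(\frac{\log n}{\log\log n}\Big)^d\ \text{ under (G)},\qquad N_n=n^{\alpha/(2-\alpha+2\alpha\beta/d)}\ \text{ under (OS)}.
\]

\begin{theorem}\label{thmRates}
Assume {\rm(G)} or {\rm(OS)}, and let $H$ be uniform on $Q$.
\begin{enumerate}
\item[(i)] Under every stable-type prior with known index, the optimal rate for $\log M_n$ and for $\log K_n$ is $N_n^{-1/2}$.
\item[(ii)] Under every stable-type prior with unknown index, the optimal rate for $\log M_n$ and for $\log K_n$ is $N_n^{-1/2}\log n$, and the optimal rate for $\alpha$ is $N_n^{-1/2}$.
\end{enumerate}
\end{theorem}

For Laplace errors, for example, the noiseless rate $n^{-\alpha/2}$ becomes $n^{-\alpha/(4+6\alpha)}$, multiplied by $\log n$ if $\alpha$ is unknown.

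The rates are attained by explicit estimators. Fix a Schwartz function $g$ with $0\le g\le1=g(0)$ whose Fourier transform is supported in the unit ball. Put $\kappa(a)=\int g^a$ and $g_{J,z}(x)=g(J(x-z))$, and let $\avg_z$ denote the average over $z\in Q_0=[1/4,3/4]^d$. In Section \ref{secUpper} we construct deconvolution kernels $u_{J,z}$ for which $\E u_{J,z}(x+\varepsilon_1)$ equals $g_{J,z}(x)$ on $Q$, exactly or up to a negligible error. Set
\begin{equation}\label{Ahat}
\hat A(t)=\avg_z\prod_{i=1}^n\Big(1-\frac tn\,u_{J,z}(Y_i)\Big),\qquad \hat B(t)=-\log\hat A(t).
\end{equation}
Informally, $\hat A(t)$ estimates the fraction of cells of side $1/J$ that a noiseless sample of size $t$ would leave empty. This measures the number of types in such a sample, which we extrapolate from $t$ to $n$:
\begin{equation}\label{est}
\hat\alpha=\log_2\frac{\hat B(2t)}{\hat B(t)},\qquad \hat K_n=\frac{J^d\hat B(t)}{\kappa(\hat\alpha)}\Big(\frac nt\Big)^{\hat\alpha},\qquad \hat M_n=\frac{\hat\alpha\hat K_n}{n}.
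\end{equation}
The estimators are given the value $1/2$ when these formulas are undefined or $\hat\alpha\notin(0,1)$. Reading a stable index from a transform at two arguments goes back to Press \cite{Pre}, and power law extrapolation of an observed $K_n$ is used in \cite{FN21}. The next result shows that \eqref{est} does not need the masses to be random.

\begin{proposition}\label{propUpper}
Assume {\rm(G)} or {\rm(OS)}. Let the atoms be independent and uniform on $Q$, independently of the masses. Let the masses be either those of $\SP(\alpha,H)$, or deterministic with $\vec\nu(x)=cx^{-\alpha}+O(x^{-\alpha/2})$ as $x\downarrow0$, where $c>0$ and $\alpha\in(0,1)$. There is a data-driven choice of $(J,t)$, not involving $\alpha$ or $c$, for which
\[
\hat\alpha-\alpha=\Op(N_n^{-1/2}),\qquad \Big|\log\frac{\hat M_n}{M_n}\Big|+\Big|\log\frac{\hat K_n}{K_n}\Big|=\Op(N_n^{-1/2}\log n).
\]
If the true $\alpha$ replaces $\hat\alpha$ in $\hat K_n$ and $\hat M_n$, the factor $\log n$ can be dropped.
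\end{proposition}

\subsection{Consistency in Gaussian mixtures}

Under (G), the rate for $\log M_n$ and $\log K_n$ in Theorem \ref{thmRates}(ii) is $(\log n\log\log n)^{1/2}$ if $d=1$ and $\log\log n$ if $d=2$. It tends to zero if $d\ge3$. The resulting threshold is not peculiar to the cube.

\begin{theorem}\label{thmDim}
Assume {\rm(G)}, and let $\Pi$ be either
\begin{enumerate}
\item[(a)] a stable-type prior with unknown index and $H$ uniform on $Q$, or
\item[(b)] a law for $(\alpha,\tau,P)$ that is absolutely continuous with respect to $d\alpha\,d\tau\,\SP(\alpha,\mathcal N(0,\tau^2I_d))(dP)$.
\end{enumerate}
If $d\ge3$, there are estimators such that $\hat M_n/M_n\to1$ and $\hat K_n/K_n\to1$ in $\PP$-probability. If $d\le2$, every estimator of $M_n$, and every estimator of $K_n$, is inconsistent at $\Pi$-almost every $P$.
\end{theorem}

These results describe the posterior for data generated from the prior. For $d\ge3$, the posterior probability of $\{|K_n/\hat K_n-1|>\epsilon\}$ has expectation tending to zero, so the posterior concentrates. For $d\le2$ in case (a), and for every fixed $C>1$,
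\[
\sup_{x>0}\Pi(x<K_n<Cx\mid\mathbf Y_n)\to0\quad\text{in probability}.
\]
To see this, take a rational near-maximizer $x$ as the estimator in \eqref{lower} and use $r_n\to\infty$. The same statements hold for $M_n$.

\section{Discussion}\label{disc}

Theorem \ref{thmRates} can be read as follows. The data reveal about $N_n$ independent features of the mixing measure, and these determine the index and the constant of its power law to accuracy $N_n^{-1/2}$. The masses that can be seen are of order $N_n^{-1/\alpha}$, while those that matter for $M_n$ and $K_n$ are of order $1/n$. An error in the index is multiplied by the logarithm of the ratio of these two scales. Without noise the scales coincide, which explains why the Good--Turing estimator adapts at no cost. Higher dimension helps because it leaves more room between the large atoms.

The positive results rely on extrapolation, and Theorem \ref{thmRV} shows that an assumption beyond regular variation is needed for them. Under Gaussian errors they are also very slow. They mark the boundary of what can be learned and are not a guarantee of accuracy at practical sample sizes. In Theorem \ref{thmDim}(b) it matters that $\tau$ is unknown. If $\tau$ is known, $\alpha$ can be read from the spatial tails of the data, and consistency is possible in every dimension (Remark \ref{remTau}).

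Several questions remain open. For the Gaussian base measure we prove the lower bound $(\log n)^{1-d/2}$, but no matching upper bound. We have not treated unknown error laws or location-scale mixtures. Finally, the lower bounds use the Poisson fluctuations of the stable masses, and more rigid classes of masses may have a different threshold.

\section{Proofs}\label{proofs}

A sequence of events whose probability tends to zero under a prior has the same property under any absolutely continuous prior. It is therefore enough to prove Theorems \ref{thmRates} and \ref{thmDim} for stable processes. Upper bounds may be proved for each fixed value of the parameters and then integrated by dominated convergence.

We first reduce $M_n$ and $K_n$ to two numbers. For deterministic masses as in Proposition \ref{propUpper}, let $S=\Gamma(1-\alpha)c$. For $P=\mu/T$ with $\mu\sim\St(\alpha,c,H)$, let
\begin{equation}\label{div}
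S=\Gamma(1-\alpha)\,c\,T^{-\alpha}.
\end{equation}
In both cases $\vec\nu(x)\sim Sx^{-\alpha}/\Gamma(1-\alpha)$ as $x\downarrow0$, almost surely. The following lemma is a quantitative form of familiar occupancy asymptotics.

\begin{lemma}\label{lemLatent}
In both cases, if $\psi$ is absolutely continuous, $\psi(0)=0$ and $|r\psi'(r)|\le C\min(r,r^{\alpha/4})$, then
\begin{equation}\label{sumpsi}
\sum_j\psi(tp_j)=\frac{St^\alpha}{\Gamma(1-\alpha)}\int_0^\infty r^{-\alpha}\psi'(r)\,dr+\Op(t^{\alpha/2}),
\end{equation}
uniformly over such $\psi$. Moreover
\begin{equation}\label{latent}
\log K_n=\log(Sn^\alpha)+\Op(n^{-\alpha/2}),\qquad \log M_n=\log(\alpha Sn^{\alpha-1})+\Op(n^{-\alpha/2}).
\end{equation}
For stable processes these bounds are uniform in $c$, and in $\alpha$ on compact subsets of $(0,1)$.
\end{lemma}

\begin{proof}
Let $\Delta(x)=\vec\nu(x)-Sx^{-\alpha}/\Gamma(1-\alpha)$ and $m(r)=\min(r,r^{\alpha/4})$. Since $\sum_j\psi(tp_j)=\int\vec\nu(r/t)\psi'(r)dr$, the error in \eqref{sumpsi} is at most $C\int_0^\infty|\Delta(r/t)|m(r)\,dr/r$. In the deterministic case $|\Delta(x)|\le Cx^{-\alpha/2}$ for all $x>0$, and $\int r^{-\alpha/2}m(r)\,dr/r<\infty$.

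In the stable case the law of $(P,S)$ is free of $c$ by scaling, so take $c=1$. Then $\Delta(x)=\Delta_\mu(Tx)$, where $\Delta_\mu(s)$ is a centred Poisson variable with variance $s^{-\alpha}$. The error is thus at most $C\max(1,1/T)\int|\Delta_\mu(r/t)|m(r)\,dr/r$, and the integral has mean at most $Ct^{\alpha/2}$. The variable $\log T$ is tight, locally uniformly in $\alpha$. This proves \eqref{sumpsi}.

Apply it with $t=n$ to $\psi(r)=1-(1-r/n)_+^n$ and to $\psi(r)=r(1-r/n)_+^n$. We get
\[
\E(K_n\mid P)=Sn^\alpha+\Op(n^{\alpha/2}),\qquad \E(nM_n\mid P)=\alpha Sn^\alpha+\Op(n^{\alpha/2}).
\]
Given $P$, the indicators $\mathbf 1(\theta_j\notin\mathbf X_n)$ are negatively correlated. Hence $\Var(K_n\mid P)\le\E(K_n\mid P)$ and $\Var(nM_n\mid P)\le\sum_j(np_j)^2e^{-np_j}\le C\,\E(K_n\mid P)$. Chebyshev's inequality gives \eqref{latent}.
\end{proof}

We shall use two standard bounds for densities $f,f'$ and their $n$-fold products:
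\begin{equation}\label{tv}
d_{TV}(f^{\otimes n},f'^{\otimes n})\le n\|f-f'\|_1,\qquad d_{TV}(f^{\otimes n},f'^{\otimes n})^2\le n\int\frac{(f-f')^2}{f}.
\end{equation}
Note also that (OS) implies $\varphi(y-x)\asymp\varphi(y)$, uniformly for $y\in\R^d$ and $x$ in a bounded set.

\subsection{Proof of Theorem \ref{thmRV}}

Suppose that $\hat M_n/M_n\to1$ in probability for every regularly varying sequence of masses with index $\alpha$. Let $p,p'$ be two sequences of masses placed on the same random atoms, and let $f,f'$ be the densities of $Y_1$ given the atoms. Since $\sum_j(p_j-p'_j)=0$, the variable $f(y)-f'(y)$ is centred, and
\begin{equation}\label{chiRV}
\E\int\frac{(f-f')^2}{f}\le\sum_j(p_j-p_j')^2\int\frac{\sup_{x\in Q}\varphi(y-x)^2}{\inf_{x\in Q}\varphi(y-x)}\,dy\le C\sum_j(p_j-p_j')^2 .
\end{equation}

Let $p$ be positive with $p_j=Aj^{-1/\alpha}$ for all large $j$. Fix $a$ with $\alpha/(2-\alpha)<a<\alpha$, and put $j_n=\lceil n^a\rceil$ and $j_n^*=j_ne^{\sqrt{\log n}}$. Define $p_j'=p_j$ for $j\le j_n$ and
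\[
p_j'=\kappa_n\,p_j\,2^{\min\{1,\ \log(j/j_n)/\sqrt{\log n}\}}\qquad(j>j_n),
\]
where $\kappa_n$ makes the total mass one. The indices above $Cj_n$ carry an asymptotic fraction $C^{1-1/\alpha}$ of the mass above $j_n$, so $\kappa_n\to1$. Also $\sum_j(p_j-p'_j)^2=O(j_n^{1-2/\alpha})=o(1/n)$. By \eqref{tv} and \eqref{chiRV}, the distance between the laws of $\mathbf Y_n$ under $p$ and $p'$ tends to zero.

Put $m_n=\alpha\Gamma(1-\alpha)A^\alpha n^{\alpha-1}$. Under $p$ we have $M_n/m_n\to1$ in probability. Hence $\hat M_n/m_n\to1$ in probability under $p$, and so also under $p'$. The masses $p'_j$ with $j\le j_n^*$ are at least $n^{-a/\alpha-o(1)}$, and their contribution to $\E M_n$ is smaller than any power of $1/n$. The other masses equal $2\kappa_nAj^{-1/\alpha}$. The mean and variance calculation of Lemma \ref{lemLatent} therefore gives $M_n/m_n\to2^\alpha$ in probability under $p'$. Consequently, for all large $n$,
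\begin{equation}\label{fail}
\PP(\hat M_n/M_n<2^{-\alpha/2})\ge3/4\quad\text{under }p'.
\end{equation}

The sequence $p'$ is again eventually proportional to $j^{-1/\alpha}$, so we can iterate. Obtain $p^{(k+1)}$ from $p^{(k)}$ using a sample size $n_k$ for which \eqref{fail} holds and $|\kappa_{n_k}-1|\le1/k$. Choose $n_{k+1}$ so large that also $j_{n_{k+1}}>(j^*_{n_k})^2$ and the mass of $p^{(k+1)}$ above $j_{n_{k+1}}$ is at most $1/(4n_k)$.

The pointwise limit $p^{(\infty)}$ is a probability vector that agrees with $p^{(k+1)}$ up to index $j_{n_{k+1}}$. Samples of size $n_k$ from the two vectors can be coupled so that, with probability at least $3/4$, they coincide and contain no larger index. The data and the missing masses are then equal. So under $p^{(\infty)}$ the event in \eqref{fail} has probability at least $1/2$ for each $n=n_k$.

Finally, for large $j$, $\log(j^{1/\alpha}p_j^{(\infty)})$ is a piecewise linear function of $\log j$. Its slopes and jumps tend to zero, and the gaps between jumps tend to infinity. Hence $j^{1/\alpha}p_j^{(\infty)}$ varies slowly, and $p^{(\infty)}$ is regularly varying with index $\alpha$ (Bingham et al.\ \cite{BGT}, Theorems 1.5.3 and 1.5.12). This is a contradiction. The last assertion of the theorem follows by dominated convergence. \qed

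\subsection{Proof of Proposition \ref{propUpper}}\label{secUpper}

\emph{The kernels.} Under (OS) let $J_n=J_n(\alpha)=[n^{1/(2\beta-d+2d/\alpha)}]_2$. Define $u_{J,z}$ by $\mathcal Fu_{J,z}=\mathcal Fg_{J,z}/\overline{\mathcal F\varphi}$, as in kernel deconvolution (Fan \cite{Fan}). Then $\E u_{J,z}(x+\varepsilon_1)=g_{J,z}(x)$. The density of $Y_1$ given $P$ is bounded by $\|\varphi\|_\infty$. Hence, for $J\ge1$ and $h\in L^2(Q_0)$, Plancherel's identity gives
\begin{equation}\label{uOS}
\E(u_{J,z}(Y_1)^2\mid P)\le CJ^{2\beta-d},\qquad \E\big((\avg_zh(z)u_{J,z}(Y_1))^2\mid P\big)\le CJ^{2\beta-2d}\|h\|_2^2 .
\end{equation}

Under (G) we use the Hermite polynomials $\mathrm{He}_k(y)=\E(y+i\varepsilon_1)^k$, where $k$ is a multi-index. They satisfy
\begin{equation}\label{herm}
\E\,\mathrm{He}_k(x+\varepsilon_1)=x^k,\qquad \E\,\mathrm{He}_k(x+\varepsilon_1)^2\le C^{|k|}(|x|^2+|k|)^{|k|},
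\end{equation}
the second by Jensen's inequality. Let $J_n=[c_1\log n/\log\log n]_2$. For $J\le J_n$ the function $g_{J,z}$ has frequencies at most $J_n$. For a large constant $C_0$, its Taylor polynomial at $z$ of degree $\lceil C_0J_n\rceil$ therefore approximates it on $Q$ within $Ce^{-J_n}$. The absolute values of the coefficients of this polynomial in the monomials $x^k$ sum to at most $e^{CJ_n}$. Define $u_{J,z}$ by replacing each $x^k$ with $\mathrm{He}_k$. If the constant $c_1=c_1(d,\sigma)$ is small enough, then for large $n$
\begin{equation}\label{uG}
\E(u_{J,z}(Y_1)^2\mid P)\le e^{CJ_n\log J_n}\le n^{1/2}.
\end{equation}

In both cases $J_n^d\asymp N_n$. Take deterministic sequences $J\asymp J_n$, with $J=J_n$ under (G), and $t\asymp J^{d/\alpha}$. Note that $t=O(\sqrt n)$. We claim that
\begin{equation}\label{claim}
\hat A(t)=\exp\{-\kappa(\alpha)St^\alpha J^{-d}\}+\Op(J^{-d/2}).
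\end{equation}

\emph{Sampling error.} Condition on $P$, and put
\[
m_z=1-\frac tn\E u_{J,z}(Y_1),\qquad G(z,z')=\frac{t^2}{n}\operatorname{Cov}(u_{J,z}(Y_1),u_{J,z'}(Y_1)).
\]
Then $m_z^n=e^{-tP(g_{J,z})}+O(n^{-1}+te^{-J})$, and $|m_z|^r\le2$ for all $r\le n$ once $n$ is large. Expanding $(m_zm_{z'}+G(z,z')/n)^n$ gives
\[
\Var\hat A(t)=\sum_{r=1}^n\binom nr n^{-r}\avg_z\avg_{z'}\,(m_zm_{z'})^{n-r}G(z,z')^r .
\]
The kernel $G$ is positive semidefinite. By \eqref{uOS} or \eqref{uG}, it is bounded by $C$ and has operator norm at most $CJ^{-d}$ on $L^2(Q_0)$. The term $r=1$ is thus $O(J^{-d})$. The squared Hilbert--Schmidt norm is at most the operator norm times the trace, so $\iint G^2\le CJ^{-d}$. The term of order $r\ge2$ is then at most $C^rJ^{-d}/r!$. It follows that
\[
\hat A(t)=A+\Op(J^{-d/2}),\qquad A=\avg_ze^{-tP(g_{J,z})}.
\]

\emph{Error due to the atoms.} Now condition on the masses only. Write $C_p$ for finite constants that depend on them, so that $\vec\nu(x)\le C_px^{-\alpha}$ for all $x>0$. Let $\psi(r)=\int(1-e^{-rg(y)})dy$. Then
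\[
0\le r\psi'(r)\le\psi(r)\le C\min(r,r^{\alpha/4}),\qquad\int_0^\infty r^{-\alpha}\psi'(r)dr=\Gamma(1-\alpha)\kappa(\alpha).
\]
Moving the atom $\theta_j$ changes $A$ by at most $2^dJ^{-d}\psi(tp_j)$, and $\sum_j\psi(tp_j)^2\le C_pt^\alpha$. The Efron--Stein inequality gives $\Var A\le C_pJ^{-d}$. Next,
\begin{equation}\label{prod}
\E e^{-tP(g_{J,z})}=\prod_j(1-a_j),\qquad a_j=\int_Q(1-e^{-tp_jg_{J,z}(x)})dx\le J^{-d}\psi(tp_j).
\end{equation}
The product differs from $\exp(-\sum_ja_j)$ by at most $\sum_ja_j^2\le C_pJ^{-d}$. Furthermore
\[
0\le\sum_j\big(J^{-d}\psi(tp_j)-a_j\big)\le C_pJ^{-d}t^\alpha\int_{|y|\ge J/4}g(y)^\alpha dy\le C_pJ^{-d}.
\]
Finally $J^{-d}\sum_j\psi(tp_j)=\kappa(\alpha)St^\alpha J^{-d}+\Op(J^{-d/2})$ by \eqref{sumpsi}. This proves \eqref{claim}.

Since $t^\alpha\asymp J^d$, we obtain $\hat B(t)=\kappa(\alpha)St^\alpha J^{-d}(1+\Op(N_n^{-1/2}))$, and likewise at $2t$. The function $\kappa$ is positive and smooth on $(0,\infty)$, and $N_n=O(n^{\alpha/2})$. Together with \eqref{latent}, this gives all the stated bounds for deterministic $(J,t)$ as above.

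\emph{Choice of $(J,t)$.} Let $\bar J=J_n$ under (G), and $\bar J=[n^{1/(4\beta+4d)}]_2$ under (OS). Let $z_0$ be the centre of $Q$. For $J\in\{1,2,4,\dots,\bar J\}$ put $V_J=P(g_{J,z_0})$ and $\hat V_J=n^{-1}\sum_iu_{J,z_0}(Y_i)$. By \eqref{uOS} or \eqref{uG}, $\max_J|\hat V_J-V_J|=\op(\bar J^{-d})$. Let $\tilde J$ be the first $J$ with $\hat V_J\le\bar J^{-d}$, or $\bar J$ if there is none.

Use the identity \eqref{prod} with $t=\bar J^d$. Each mass above $1/t$ has $a_j\ge J^{-d}/C$, so for large $n$ the sum $\sum_ja_j$ is within a factor $C_p$ of $(\bar J^\alpha/J)^d$. Markov's inequality, applied to $e^{-tV_J}$ and to $1-e^{-tV_J}$, gives, conditionally on the masses,
\[
\PP(V_J\le2\bar J^{-d})\le e^2\exp\{-(\bar J^\alpha/J)^d/C_p\},\qquad \PP(V_J>\bar J^{-d}/2)\le C_p(\bar J^\alpha/J)^d .
\]
Sum the first bound over dyadic $J\le\bar J^\alpha/R$, apply the second at $J=[R\bar J^\alpha]_2$, and let $R$ be large. This shows that $\log\tilde J=\alpha\log\bar J+\Op(1)$. As $\log\bar J\asymp\log J_n$, the pilot estimator $\tilde\alpha=\log\tilde J/\log\bar J$ has error $\Op(1/\log J_n)$.

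Choose $J=J_n(\tilde\alpha)$, which is just $J_n$ under (G), and $t=[J^{d/\tilde\alpha}]_2$. Then $\log(J/J_n(\alpha))$ and $\log(t/J_n(\alpha)^{d/\alpha})$ are $\Op(1)$. Outside an event of arbitrarily small probability, $(J,t)$ is therefore one of a bounded number of deterministic dyadic pairs to which \eqref{claim} applies. A union bound completes the proof. \qed

\subsection{Proof of Theorem \ref{thmRates}}\label{secLower}

The upper bounds follow from Proposition \ref{propUpper}. The lower bounds rest on the following coupling. Here $H$ is uniform on $Q$ and is omitted from the notation.

\begin{proposition}\label{propCouple}
Fix $\alpha\in(0,1)$. Let $J\to\infty$ through the integers, put $N=J^d$, and let $a,b$ be real sequences with $N(a^2+b^2)\to0$. Put $\alpha'=\alpha+a$ and $c'=e^bN^{-a/\alpha}$. Then $\mu\sim\St(\alpha,1)$ and $\mu'\sim\St(\alpha',c')$ can be coupled so that $\rho=\mu-\mu'$ has the following properties.
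\begin{enumerate}
\item[(i)] With probability tending to one, $\rho(q)=0$ for every polynomial $q$ of degree at most $J$.
\item[(ii)] $\sum_U|\rho|(U)^2=\op(N^{-2/\alpha})$, where $U$ runs over the partition of $Q$ into $N$ cubes of side $1/J$.
\end{enumerate}
\end{proposition}

\begin{proof}
In Appendix \ref{app} we partition $Q$ into boxes $D_i$ of diameter at most $C/J$ and volume $|D_i|$, and we define
\begin{equation}\label{norm}
s_i=|D_i|^{1/\alpha},\qquad\|v\|_*^2=\sum_i\frac{|v|(D_i)^2}{s_i^2}
\end{equation}
for signed measures $v$ on $Q$. Write $\mu=\mu_1+\mu_2$ with independent $\St(\alpha,1/2)$ summands. We change the parameters of one summand at a time, and let the other absorb the change in the moments.

By Lemma \ref{lemTransport}, couple $\mu_1$ with $\mu_1'\sim\St(\alpha',c'/2)$, independently of $\mu_2$, so that $v=\mu_1-\mu_1'$ has $\|v\|_*=\op(1)$. Apply Lemma \ref{lemShift} to $\mu_2$, conditionally on $(\mu_1,\mu_1')$. It provides $v^\sharp$ with the same moments as $v$ up to degree $J$ and with $\|v^\sharp\|_*\le C\|v\|_*$. Moreover, the conditional law of $\mu_2+v^\sharp$ is within $C\|v\|_*$ of $\St(\alpha,1/2)$.

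By maximal coupling there is $\mu_3$ with conditional law exactly $\St(\alpha,1/2)$ and
\[
\PP(\mu_3\ne\mu_2+v^\sharp)\le\E\min(1,C\|v\|_*)\to0 .
\]
In particular $\mu_3$ is independent of $\mu_1'$. With probability tending to one, $\mu-(\mu_1'+\mu_3)=v-v^\sharp$. This measure annihilates polynomials of degree at most $J$ and has norm $\op(1)$.

Repeat the construction on the independent pair $(\mu_3,\mu_1')$, with fresh randomness. That is, replace $\mu_3$ by $\mu_3'\sim\St(\alpha',c'/2)$, and correct $\mu_1'$ to a measure $\mu_4\sim\St(\alpha',c'/2)$ independent of $\mu_3'$. Then $\mu'=\mu_3'+\mu_4$ has law $\St(\alpha',c')$, property (i) holds, and $\|\rho\|_*=\op(1)$.

The boxes that meet a cube $U$ have total volume at most $C/N$. Since $2/\alpha>1$, the sum of their $s_i^2$ is at most $CN^{-2/\alpha}$. Each box meets a bounded number of cubes. The Cauchy--Schwarz inequality gives $\sum_U|\rho|(U)^2\le CN^{-2/\alpha}\|\rho\|_*^2$, which proves (ii).
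\end{proof}

\emph{The two samples can be made equal.} Apply Proposition \ref{propCouple} with
\[
J=\lceil5\log n/\log\log n\rceil\ \text{ under (G)},\qquad J=\lceil n^{1/(2\beta-d+2d/\alpha)}\rceil\ \text{ under (OS)},
\]
so that $N\asymp N_n$. Work on the event in (i). There $\mu$ and $\mu'$ have the same total mass $T$. Let $P=\mu/T$, $P'=\mu'/T$, $f=P*\varphi$ and $f'=P'*\varphi$.

Under (G), expansion in Hermite polynomials gives
\[
\|f-f'\|_1^2\le\int\frac{(f-f')^2}{\varphi}=\sum_k\frac{(P(x^k)-P'(x^k))^2}{\sigma^{2|k|}k!}\le\sum_{r>J}\frac{(d/\sigma^2)^r}{r!}=n^{-5+o(1)}.
\]

Under (OS), put $\|\rho\|_{-\beta}^2=\int|\mathcal F\rho(\omega)|^2(1+|\omega|)^{-2\beta}d\omega$. Since $f\asymp\varphi$,
\begin{equation}\label{chiOS}
\int\frac{(f-f')^2}{f}\le\frac C{T^2}\int\frac{(\rho*\varphi)^2}{\varphi}\le\frac C{T^2}\|\rho\|_{-\beta}^2 .
\end{equation}
On a fixed ball, the last step is Plancherel's identity. For $y$ outside a large ball, multiply $\varphi(y-\cdot)$ by a fixed smooth cutoff equal to one on $Q$. By (OS) the product has Sobolev norm of order $\beta$ at most $C\varphi(y)$. Hence $|\rho*\varphi(y)|\le C\varphi(y)\|\rho\|_{-\beta}$, which completes the proof of \eqref{chiOS}.

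Taylor's formula and (i) give
\begin{equation}\label{lowfreq}
|\mathcal F\rho(\omega)|\le|\rho|(Q)\frac{(\sqrt d\,|\omega|)^{J+1}}{(J+1)!}\le|\rho|(Q)\,e^{-J}\qquad\text{for }|\omega|\le\frac{J}{e^2\sqrt d}.
\end{equation}
For $\Omega\ge J/(e^2\sqrt d)$, inserting a Gaussian weight in the frequency gives
\[
\int_{|\omega|\le\Omega}|\mathcal F\rho|^2\le C\Omega^d\iint e^{-\Omega^2|x-y|^2/2}|\rho|(dx)|\rho|(dy)\le C\Omega^d\sum_U|\rho|(U)^2 .
\]
Sum over dyadic shells, using $2\beta>d$, $|\rho|(Q)\le2T$ and (ii). The result is
\[
\|\rho\|_{-\beta}^2\le CT^2e^{-2J}+\op(J^{d-2\beta-2d/\alpha})=\op(1/n).
\]

In both cases, \eqref{tv} allows us to couple the samples from $P$ and $P'$ so that $\mathbf Y_n=\mathbf Y_n'$ with probability tending to one. We then draw each latent sample from its conditional law given its mixing measure and its data. The two experiments have the correct laws under $\SP(\alpha,H)$ and $\SP(\alpha',H)$, respectively.

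\emph{The two targets differ.} By \eqref{div}, on the event in (i),
\begin{equation}\label{gap}
\log(S'n^{\alpha'})-\log(Sn^\alpha)=b+a\big(\log n-\alpha^{-1}\log N+\Op(1)\big).
\end{equation}
Let $\Theta_n$ be the target and $r_n$ its claimed rate. Put $Z_n=\hat\Theta_n-\Theta_n$ and $e_n(\alpha)=\eta_nr_n(\alpha)$. Increasing $\eta_n$ only strengthens \eqref{lower}, so assume $\eta_n\ge1/\log n$. Since $N_n=O(n^{\alpha/2})$, the remainders in \eqref{latent} are then $\op(e_n)$ in both experiments. Fix an integer $k\ge1$, and choose
\[
(a,b)=\big(0,\ 3k\eta_nN_n^{-1/2}\big)\ \text{ in part (i)},\qquad(a,b)=\big(3k\eta_nN_n^{-1/2}/\gamma(\alpha),\ 0\big)\ \text{ in part (ii)}
\]
of the theorem. Here $\gamma(\alpha)=1$ if the target is $\alpha$, and otherwise
\[
\gamma(\alpha)=1-\lim_n\frac{\log N_n}{\alpha\log n},
\]
a smooth function with values in $(1/2,1]$. These choices satisfy $N(a^2+b^2)\to0$. By \eqref{latent} and \eqref{gap},
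\[
\Theta_n'-\Theta_n=3k\,e_n(\alpha)(1+\op(1)).
\]
Also $e_n(\alpha')/e_n(\alpha)\to1$: under (G) the rate is free of $\alpha$, and under (OS) we have $a\log n\to0$.

Let $\PP_\alpha$ refer to the prior $\SP(\alpha,H)$. The estimator takes the same value on equal data, so
\begin{equation}\label{shift}
\PP_\alpha(|Z_n|\le e_n(\alpha))\le q_{n,k}(\alpha+a)+o(1),\qquad q_{n,k}(\alpha)=\PP_\alpha\Big(\Big|\frac{Z_n}{e_n(\alpha)}+3k\Big|<\frac32\Big).
\end{equation}
The events defining $q_{n,k}(\alpha)$ are disjoint for different $k$, so $\sum_kq_{n,k}(\alpha)\le1$.

In part (i), average \eqref{shift} over $k=1,\dots,k_0$. The upper limit of the left side is at most $1/k_0$, and $k_0$ is arbitrary.

In part (ii), first integrate \eqref{shift} over a compact interval $I\subset(0,1)$. The $o(1)$ term is handled by dominated convergence. The map $\alpha\mapsto\alpha+a$ tends to the identity in $C^1(I)$, so
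\[
\int_Iq_{n,k}(\alpha+a)\,d\alpha\le(1+o(1))\int_0^1q_{n,k}(\alpha)\,d\alpha .
\]
Averaging over $k$ as before gives $\int_I\PP_\alpha(|Z_n|\le e_n(\alpha))\,d\alpha\to0$. Letting $I$ increase to $(0,1)$ proves \eqref{lower}. \qed

\subsection{Proof of Theorem \ref{thmDim}}

For the negative assertion it suffices to prove \eqref{lower} with $r_n\ge1$. Indeed, suppose that an estimator is consistent on a set of positive prior probability. Conditioning on that set gives another prior of the same class, under which $\hat\Theta_n-\Theta_n\to0$ in probability. Then $\PP(|\hat\Theta_n-\Theta_n|\le\eta_n)\to1$ for some $\eta_n\to0$, contrary to \eqref{lower}. Case (a) therefore follows from Theorem \ref{thmRates}.

For case (b), write $H_\tau=\mathcal N(0,\tau^2I_d)$ and
\[
\ell=\log n,\qquad\lambda=\frac1{\alpha\tau^2},\qquad w(x)=e^{-\lambda|x|^2/2}.
\]
The change of parameters from $(\alpha,\tau)$ to $(\alpha,\lambda)$ preserves Lebesgue null sets.

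\emph{Lower bound.} We fix $\lambda$ and vary $\alpha$. Let $B=[-R,R]^d$ with $R^2=6\ell/\lambda$. Let $J=\lceil C_1\ell\rceil$ for a large constant $C_1$, and $N=J^d$. Take $a=o(N^{-1/2})$, $\alpha'=\alpha+a$ and $c'=N^{-a/\alpha}$. Let $\mu_0$ and $\mu_0'$ be the stable random measures on $\R^d$ with intensities
\[
|B|^{-1}\alpha s^{-1-\alpha}ds\,dx\qquad\text{and}\qquad|B|^{-1}c'\alpha's^{-1-\alpha'}ds\,dx .
\]
Map $B$ affinely onto $Q$ and couple the restrictions to $B$ by Proposition \ref{propCouple}. Outside $B$ take the measures independent.

Put $\mu=w\mu_0$ and $\mu'=w\mu_0'$, with total masses $T$ and $T'$. By the mapping theorem for Poisson processes, $\mu\sim\St(\alpha,c,H_\tau)$ with $c=|B|^{-1}(2\pi/(\alpha\lambda))^{d/2}$. The analogous statement holds for $\mu'$, with index $\alpha'$, the same $\lambda$, and an extra factor $c'$. Stable scaling gives $\log T=\Op(\log\ell)$ and $\mu(B^c)+\mu'(B^c)=\Op(n^{-3})$.

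Let $\rho$ be the restriction of $\mu_0-\mu_0'$ to $B$, so that $|\rho|(B)=\Op(1)$. Work on the event that $\rho$ annihilates polynomials of degree at most $J$. As in \eqref{lowfreq}, $|\mathcal F\rho(\omega)|\le|\rho|(B)e^{-J}$ for $|\omega|\le J/(e^2\sqrt d\,R)$. With $\lambda_1=\lambda+\sigma^{-2}$, completing the square gives
\[
w(x)\varphi(y-x)=A(y)\exp\Big\{-\frac{\lambda_1}2\Big|x-\frac y{\sigma^2\lambda_1}\Big|^2\Big\}
\]
for an integrable function $A$. By Fourier inversion, if $C_1$ is large enough,
\[
\|(w\rho)*\varphi\|_1\le C\int e^{-|\omega|^2/(2\lambda_1)}|\mathcal F\rho(\omega)|\,d\omega=\Op(n^{-3}).
\]
Thus $\|\mu*\varphi-\mu'*\varphi\|_1=\Op(n^{-3})$. It follows that $\log(T'/T)$ and $\|P*\varphi-P'*\varphi\|_1$ are $\Op(n^{-2})$. The samples can therefore be made equal with probability tending to one. By \eqref{div}, the analogue of \eqref{gap} is
\[
\log(S'n^{\alpha'})-\log(Sn^\alpha)=a\big(\ell+\Op(\log\ell)\big)+\Op(n^{-2}).
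\]
The argument following \eqref{gap} now applies, with $N_n=\ell^d$ and $\gamma=1$. After integration over $\lambda$ it gives \eqref{lower} with $r_n=\ell^{1-d/2}$, which is at least one for $d\le2$.

\emph{Upper bound.} Fix $(\alpha,\tau)$, and take $P=\mu/T$ with $\mu\sim\St(\alpha,1/\Gamma(1-\alpha),H_\tau)$. Then $S=T^{-\alpha}$, and for $h\ge0$,
\begin{equation}\label{scale}
\mu(h)\overset d=H_\tau(h^\alpha)^{1/\alpha}\,\xi,\qquad\text{where }\E e^{-s\xi}=e^{-s^\alpha}.
\end{equation}
From $\E\xi^{-p}=\Gamma(1+p/\alpha)/\Gamma(1+p)$ for $p>-\alpha$, the variable $\log\xi$ has all moments. Its mean is $\gamma_E(\alpha^{-1}-1)$, where $\gamma_E$ is Euler's constant, and its variance is $\pi^2(\alpha^{-2}-1)/6$. We shall recover many independent copies of $\xi$ up to scale, and then use logarithmic moments as in Zolotarev \cite{Zol}.

First we estimate $\lambda$. Let $s^2=\ell^{9/10}$, and let $e_1$ be a unit vector. By \eqref{scale}, $\log P(e^{se_1\cdot x})=s^2/(2\lambda)+\Op(1)$. Given $P$, the statistic $n^{-1}\sum_ie^{se_1\cdot Y_i}$ has mean $e^{\sigma^2s^2/2}P(e^{se_1\cdot x})$ and variance $\Op(e^{Cs^2}/n)=\op(1)$. Its logarithm is thus $s^2(\sigma^2+1/\lambda)/2+\Op(1)$. Solving for $\lambda$ gives an estimator $\tilde\lambda=\lambda+\Op(\ell^{-9/10})$. Put $\lambda_0=\tilde\lambda-\ell^{-4/5}$. We may work on the event
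\[
\tfrac12\ell^{-4/5}\le\lambda-\lambda_0\le2\ell^{-4/5},
\]
whose probability tends to one.

Now let $R=\ell^{2/5}$ and $J=\lceil\ell^{9/10}\rceil$. Fix a smooth, even, nonzero function $k\ge0$ supported in $(-1/2,1/2)^d$. For $z$ in
\[
\mathcal Z=\{z\in R^{-1}\Z^d:0<|z|\le R\},\qquad\#\mathcal Z\asymp\ell^{4d/5},
\]
put $k_z(x)=k(R(x-z))$, $V_z=P(k_z)$ and $h_z(\alpha,\tau)=H_\tau(k_z^\alpha)^{1/\alpha}$. The supports are disjoint, so
\begin{equation}\label{logV}
\log V_z=-\log T+\log h_z(\alpha,\tau)+\log\xi_z
\end{equation}
with independent copies $\xi_z$ of $\xi$. On the support of $k_z$ we have $|x|^2-|z|^2=O(1)$, so $h_z\asymp R^{-d/\alpha}w(z)$. Since $\E\xi^{-1}<\infty$, a union bound shows that, with probability tending to one,
\begin{equation}\label{Vlow}
V_z\ge\ell^{-C}w(z)\qquad\text{for all }z\in\mathcal Z .
\end{equation}

To estimate $V_z$, expand $F_z(x)=k_z(x)e^{-\lambda_0(|x|^2-|z|^2)/2}$ in the orthonormal eigenfunctions of $\mathcal H=-\nabla^2+\lambda_0^2|x|^2$. These Hermite functions are uniformly bounded. The one with multi-index $m$ has eigenvalue $\lambda_0(2|m|+d)$ and is a polynomial of degree $|m|$ times $e^{-\lambda_0|x|^2/2}$.

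The derivatives of $F_z$ of order $r$ are $O(R^r)$. Its support has volume at most one and lies in $\{|x|\le2R\}$ for large $n$. Hence $\|\mathcal H^pF_z\|_2=O(R^{2p})$ for every integer $p$, and the $m$th coefficient is $O((R^2/|m|)^p)$. Truncation at $|m|\le J$ therefore has uniform error $O(J^d(R^2/J)^p)$ for $p>d$. It yields a polynomial $q_z$ of degree at most $J$, computable from the data, such that for every fixed $A$
\[
|q_z(x)-k_z(x)|\le C_A\,\ell^{-A}e^{\lambda_0(|x|^2-|z|^2)/2}\qquad(x\in\R^d,\ z\in\mathcal Z).
\]
We have $e^{-\lambda_0|z|^2/2}\le Cw(z)$. Applying \eqref{scale} with the deterministic upper bound for $\lambda_0$ gives $P(e^{\lambda_0|x|^2/2})=\Op(\ell^C)$. Taking $A$ large and using \eqref{Vlow}, we get $\max_z|P(q_z)/V_z-1|=\Op(\ell^{-2})$.

Let $\hat V_z$ be obtained from $q_z$ by replacing each monomial $x^m$ with $n^{-1}\sum_i\mathrm{He}_m(Y_i)$. By \eqref{herm} and $P(e^{\lambda|x|^2/4})<\infty$, these moment estimates have total error $\Op(n^{-1/2}e^{CJ\log J})$. The coefficients of $q_z$ are at most $e^{CJ\log J}=n^{o(1)}$, and $w(z)\ge n^{-o(1)}$. Therefore
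\begin{equation}\label{Vhat}
\max_{z\in\mathcal Z}|\log\hat V_z-\log V_z|=\Op(\ell^{-2}).
\end{equation}

By symmetry $h_z=h_{-z}$. Define $\hat\alpha$ by
\[
\frac{\pi^2}3(\hat\alpha^{-2}-1)=\frac1{\#\mathcal Z}\sum_{z\in\mathcal Z}(\log\hat V_z-\log\hat V_{-z})^2 .
\]
By \eqref{logV}, \eqref{Vhat} and Chebyshev's inequality, $\hat\alpha-\alpha=\Op(\ell^{-2d/5}+\ell^{-2})$. For $d\ge3$ this is $\op(1/\log n)$.

It remains to estimate $T$. Put $\hat\tau^2=1/(\hat\alpha\tilde\lambda)$. For $|z|\le1$, the function $\log h_z$ is locally Lipschitz in $(\alpha,\tau)$ with constant $O(\log\ell)$. The number of such $z\in\mathcal Z$ tends to infinity. Define $\log\hat T$ as the average over them of
\[
\gamma_E(\hat\alpha^{-1}-1)+\log h_z(\hat\alpha,\hat\tau)-\log\hat V_z .
\]
Then $\hat T\to T$ in probability, by \eqref{logV} and \eqref{Vhat}. By \eqref{latent}, the estimators $\hat K_n=(n/\hat T)^{\hat\alpha}$ and $\hat M_n=\hat\alpha\hat K_n/n$ have the required properties. \qed

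\begin{remark}\label{remTau}
Suppose that $\tau$ is known and $d\ge1$ is arbitrary. Write
\[
\log h_z=-\lambda|z|^2/2-(d/\alpha)\log R+\chi_z(\alpha),
\]
where $\chi_z$ is locally Lipschitz, uniformly over $z\in\mathcal Z$. Regress $\log\hat V_z-\chi_z(1/(\tilde\lambda\tau^2))$ on $|z|^2$ and a constant. The regressor has standard deviation of order $R^2$. By \eqref{logV} and \eqref{Vhat}, the slope estimates $-\lambda/2$ with error $R^{-2}\Op(\ell^{-2d/5}+\ell^{-9/10})=\Op(\ell^{-6/5})$. Since $\alpha=1/(\lambda\tau^2)$, the last step of the proof then gives consistent estimators in every dimension.
\end{remark}

\section{Appendix}\label{app}

We keep the notation of Proposition \ref{propCouple}. Let $m$ be an integer, fixed in Lemma \ref{lemMZ}, and let $x(u)=(1-\cos u)/2$. For $k=1,\dots,mJ$, let $I_k$ be the image under $x$ of $[(k-1)\pi/(mJ),k\pi/(mJ)]$. The boxes are $D_i=I_{i_1}\times\dots\times I_{i_d}$, with boundary points assigned arbitrarily, and $s_i$ and $\|\cdot\|_*$ are given by \eqref{norm}. If $k_*$ denotes the distance from $k-1/2$ to $mJ\Z$, then
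\begin{equation}\label{len}
|I_k|\asymp k_*/(mJ)^2 .
\end{equation}

The first lemma is a weighted Marcinkiewicz--Zygmund inequality of the kind studied by Mastroianni and Totik \cite{MT}. We include a proof of the version that we need.

\begin{lemma}\label{lemMZ}
There are $m$ and $C$, depending only on $\alpha$ and $d$, such that every polynomial $q$ of degree at most $J$ satisfies
\[
\sum_is_i^2\sup_{D_i}q^2\le C\sum_is_i^2\inf_{D_i}q^2 .
\]
\end{lemma}

\begin{proof}
The trigonometric polynomial $F(u)=q(x(u_1),\dots,x(u_d))$ has frequencies in $[-J,J]^d$. Thus $F=F*J^dh(J\cdot)$ for a fixed Schwartz function $h$ with $\mathcal Fh=1$ on $[-1,1]^d$. Tile $\R^d$ by the cubes $\prod_l[(i_l-1)\pi/(mJ),i_l\pi/(mJ)]$, $i\in\Z^d$. Let $F_i$ be the supremum of $|F|$ on cube $i$, and let $O_i$ be the oscillation of $F$ there. Differentiating the convolution gives
\[
O_i\le\frac Cm\sum_{j\in\Z^d}m^{-d}\Big(1+\frac{|j|}m\Big)^{-d-1-d/\alpha}F_{i-j},
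\]
with $C$ independent of $m$ and $J$.

Put $w_i=\prod_l(1+(i_l)_*/m)^{1/\alpha}$. As $k\mapsto k_*$ is $1$-Lipschitz, $w_i\le(1+|j|/m)^{d/\alpha}w_{i-j}$. All these sequences have period $2mJ$ in each coordinate. Young's inequality over one period gives $\|wO\|_2\le(C/m)\|wF\|_2$. Fix $m\ge2C$. The infimum of $|F|$ on cube $i$ is at least $F_i-O_i$, so the weighted norm of the infima is at least $\|wF\|_2/2$.

By reflection symmetry, a sum over one period is $2^d$ times the sum over the boxes. For this fixed $m$, \eqref{len} gives $s_i\asymp J^{-2d/\alpha}w_i$, and the lemma follows.
\end{proof}

Divide the jumps located in $D_i$ by $s_i$. The expected number of rescaled jumps above $r$ is then
\begin{equation}\label{tails}
\tfrac12r^{-\alpha}\ \text{ under }\St(\alpha,1/2),\qquad\tfrac12e^{b_i}r^{-\alpha'}\ \text{ under }\St(\alpha',c'/2),
\end{equation}
where $b_i=b-(a/\alpha)\log(N|D_i|)$. By \eqref{len} and $\int_0^1(\log u)^2du<\infty$, we have $\sum_i\log^2(N|D_i|)\le CN$. Hence
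\begin{equation}\label{small}
\sum_i(a^2+b_i^2)\le CN(a^2+b^2)\to0 .
\end{equation}
In particular $\max_i|b_i|\to0$.

\begin{lemma}\label{lemTransport}
The measures $\mu_1\sim\St(\alpha,1/2)$ and $\mu_1'\sim\St(\alpha',c'/2)$ can be coupled so that $\|\mu_1-\mu_1'\|_*\to0$ in probability.
\end{lemma}

\begin{proof}
We treat rescaled jumps above and below one separately, and give paired jumps the same location. On $(1,\infty)$, the intensity densities $\iota_i,\iota_i'$ determined by \eqref{tails} satisfy $\int(\sqrt{\iota_i}-\sqrt{\iota_i'})^2\le C(a^2+b_i^2)$. The squared total variation distance between the two Poisson processes of large jumps is at most the sum of these integrals. By \eqref{small}, the large jumps can be made identical in all boxes with probability tending to one.

For the small jumps in $D_i$, take the points $\zeta_1<\zeta_2<\cdots$ of a unit Poisson process on $(0,\infty)$, independent of everything else. Put
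\[
r_k=(1+2\zeta_k)^{-1/\alpha},\qquad r_k'=(1+2e^{-b_i}\zeta_k)^{-1/\alpha'}.
\]
These have the intensities required by \eqref{tails} on $(0,1)$. Fix $\gamma\in(1,1/\alpha)$. For large $J$ the mean value theorem gives $|r_k-r_k'|\le C(|a|+|b_i|)(1+\zeta_k)^{-\gamma}$. The sum $\sum_k(1+\zeta_k)^{-\gamma}$ has a finite second moment. The difference of the two measures of small jumps therefore has expected squared norm at most $C\sum_i(a^2+b_i^2)$, which tends to zero.
\end{proof}

The last lemma hides a prescribed change of moments in a stable measure by altering one jump in each box. The jump is selected by a variant of the size-biased pick of Perman, Pitman and Yor \cite{PPY}. Perturbing jump sizes to obtain smoothness of a law is familiar from the stochastic calculus of variations (Bismut \cite{Bis}).

\begin{lemma}\label{lemShift}
Let $\mu$ have law $\St(\alpha,1/2)$ or $\St(\alpha',c'/2)$, and let $v$ be a deterministic finite signed measure on $Q$. For large $J$ there is a random signed measure $v^\sharp$, depending measurably on $v$, $\mu$ and auxiliary randomness, such that $v^\sharp(q)=v(q)$ for all polynomials $q$ of degree at most $J$, and
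\[
\|v^\sharp\|_*\le C\|v\|_*,\qquad d_{TV}\big(\mathrm{law}(\mu+v^\sharp),\mathrm{law}(\mu)\big)\le C\|v\|_* .
\]
\end{lemma}

\begin{proof}
Let $\bar\alpha\in\{\alpha,\alpha'\}$ be the index of $\mu$. In each box, independently, select one jump with probability proportional to the fourth power of its size. Let $W_i$ be its size and $x_i$ its location. Let $R_i^4$ be the sum of the fourth powers of the other jumps in the box. The locations $x_i$ are independent of all the sizes.

The Mecke formula (Last and Penrose \cite{LP}, Theorem 4.1) states that a Poisson process $\Xi$ with intensity $\iota$ satisfies $\E\sum_{s\in\Xi}F(s,\Xi\setminus\{s\})=\int\E F(s,\Xi)\,\iota(ds)$ for $F\ge0$. It shows that, given the other jumps, $W_i$ has density proportional to
\[
s^{-1-\bar\alpha}\frac{s^4}{s^4+R_i^4}.
\]
Condition on all the locations and all the unselected jumps. The ratios $W_i/R_i$ are then independent, with common density $f(s)\propto s^{3-\bar\alpha}(1+s^4)^{-1}\mathbf 1(s>0)$. The function $\sqrt f$ is absolutely continuous on $\R$, and its derivative is bounded in $L^2$ for $\bar\alpha$ near $\alpha$. Therefore
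\begin{equation}\label{hell}
\int_\R\big(\sqrt{f(s-h)}-\sqrt{f(s)}\big)^2ds\le Ch^2\qquad(h\in\R).
\end{equation}
Moreover, $R_i$ is at least the second largest jump in $D_i$. By \eqref{tails}, that jump is distributed as $s_i(2\zeta_2)^{-1/\alpha}$ or $s_i(2e^{-b_i}\zeta_2)^{-1/\alpha'}$, where $\zeta_2$ is a Gamma$(2,1)$ variable. So $\E R_i^{-2}\le Cs_i^{-2}$.

For a polynomial $q$ of degree at most $J$, the Cauchy--Schwarz inequality and Lemma \ref{lemMZ} give
\[
|v(q)|\le\|v\|_*\Big(\sum_is_i^2\sup_{D_i}q^2\Big)^{1/2}\le C\|v\|_*\Big(\sum_is_i^2q(x_i)^2\Big)^{1/2}.
\]
By the Riesz representation theorem, there are real numbers $\Delta_i$ with
\[
v(q)=\sum_i\Delta_iq(x_i)\ \text{ for all such }q,\qquad\sum_i\frac{\Delta_i^2}{s_i^2}\le C\|v\|_*^2 .
\]
Take the solution that minimizes the last sum. It is a measurable function of $v$ and $(x_i)$ alone. Put $v^\sharp=\sum_i\Delta_i\delta_{x_i}$, which has the required moments and norm.

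Adding $v^\sharp$ to $\mu$ replaces each $W_i$ by $W_i+\Delta_i$ and changes nothing else. Squared Hellinger distance is subadditive over products. By \eqref{hell}, the conditional total variation distance is thus at most $C(\sum_i\Delta_i^2R_i^{-2})^{1/2}$. The vector $(\Delta_i)$ is independent of $(R_i)$, so Jensen's inequality bounds the expectation of this quantity by $C\|v\|_*$.
\end{proof}

\end{document}
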